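# Beyond ε-Optimality with Approximate Subgradients: A Nearly Quadratic Gap between Deterministic and Randomized Methods for Piecewise Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $L$-Lipschitz convex function on $\mathbb R^n$ have a minimizer of norm at most $R$, and let a black box return exact values and $\varepsilon$-subgradients at arbitrary points. We count the calls needed for accuracy $\delta$, up to polylogarithmic factors, in exact arithmetic, for large $n$ and small $\delta/LR$. Put $Q=\min\{(LR/\delta)^2,n\}$ and fix $\eta\in(0,1/2]$. The deterministic complexity is $Q$ if $\delta\ge(1+\eta)\varepsilon$. It is $nQ$ if $\delta\le(1-\eta)\varepsilon$, which is the cost of using no subgradients at all. Both statements remain true for piecewise linear functions with at most $N$ pieces, $N\ge n^2$. For these functions the randomized complexity is $\min\{(LR/\delta)^2,\ n(1+\varepsilon/\delta)^2,\ n^2\}$, up to powers of $\log(nNLR/\delta)$. Thus, with polynomially many pieces and $\varepsilon\le LR/\sqrt n$, accuracy $\varepsilon/2$ costs about $n^2$ calls deterministically and about $n$ calls with randomization.

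**Keywords:** approximate subgradient, nonsmooth optimization, oracle complexity, cutting plane method, randomization

## 1. Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{over } x\in\mathbb R^n, \tag{1}$$

where $f$ is convex and $L$-Lipschitz and has a minimizer $\bar x$ with $\|\bar x\|\le R$. A point $x$ is *$\delta$-optimal* if $f(x)\le\bar f+\delta$, where $\bar f=f(\bar x)$. All information about $f$ comes from a black box which returns, at any $x$, the value $f(x)$ and a vector $g_\varepsilon(x)$ with

$$f(z)\ge f(x)+g_\varepsilon(x)^T(z-x)-\varepsilon\quad\text{for all } z\in\mathbb R^n. \tag{2}$$

Hintermüller [9] designed a proximal bundle method for this black box. Its cluster points are $\varepsilon$-optimal even if $\varepsilon$ is unknown, and he regarded this as the best that can be expected. Later work allows inexact values as well [5, 12] or other kinds of subgradient error [7, 8, 11]. Its guarantees likewise contain a term given by the error of the black box.

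In the setting of [9], however, the values are exact, and they determine the minimum on their own. The question is therefore one of cost: do $\varepsilon$-subgradients still help once the target $\delta$ lies below $\varepsilon$?

Two extreme cases are understood. Put

$$Q=\min\{(LR/\delta)^2,\ n\}.$$

Up to logarithms, the complexity is $Q$ with exact subgradients [4, 14] and $nQ$ with values alone. In the latter case the upper bounds are in [15, 17], and the lower bounds are recent results of Kerger [10] and Zhang, Zhang, Qi and Lin [20]. Rescaling their examples to have range of order $\varepsilon$ shows only that about $n$ calls are needed for $\delta=\varepsilon/2$. This leaves the whole interval from $n$ to $n^2$ open.

Our answer is given in Table 1. Here $N$ bounds the number of affine pieces of $f$, and $N=\infty$ stands for general convex functions.

*Table 1.* Number of calls, up to polylogarithmic factors, for fixed $\eta\in(0,1/2]$, large $n$ and small $\delta/LR$.

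| Method and class | $\delta\ge(1+\eta)\varepsilon$ | $\delta\le(1-\eta)\varepsilon$ |
|---|---|---|
| deterministic, $n^2\le N\le\infty$ | $Q$ | $nQ$ |
| randomized, $n^2\le N<\infty$ | $Q$ | $\min\{(LR/\delta)^2,\ n(\varepsilon/\delta)^2,\ n^2\}$ |

For deterministic methods the view taken in [9] is thus correct in a strong sense. Just above $\varepsilon$ the approximate subgradients are as good as exact ones, and just below $\varepsilon$ they are worthless. For randomized methods on functions with polynomially many pieces, there is no such threshold. A nearly linear number of calls reaches any fixed fraction of $\varepsilon$, however small $\varepsilon$ is. The randomized complexity for $N=\infty$ is not determined here.

The lower bounds use the random maximum function of [20] and their idea of bounding its posterior means; we include a short proof of that bound. The new step is to return these posterior means as $\varepsilon$-subgradients and to build them into the objective. They reveal nothing, and they turn out not to cut off the minimizer.

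The randomized method rests on an alternative that is specific to piecewise linear functions. Either a few random calls produce a useful cut, or the true gradient lies in a set of small Gaussian width. In the second case the black box allows us to search this unknown set, and the gradient can be estimated from a few function values. We borrow Vaidya's hybrid barrier [18], an averaged form of Gilbert's iteration [6], compressed sensing of gradients (cf. [19]) and randomized multilevel estimation [1, 16]. The constants are large, and no practical efficiency is claimed.

Section 2 fixes the model and collects elementary bounds. Section 3 settles the deterministic case. The inner iteration of the randomized method is developed in Section 4, and the method is stated and analyzed in Section 5. Section 6 proves that the randomized bounds are optimal.

## 2. Black box complexity

Let $\mathcal F_\infty$ be the class of functions described after (1). Let $\mathcal F_N$ consist of those members that are maxima of at most $N$ affine functions with slopes of norm at most $L$. A black box is any Borel map satisfying (2). Letting $z\to\infty$ in (2) shows that $\|g_\varepsilon(x)\|\le L$.

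Methods are Borel measurable and compute with exact real numbers. They know $n,N,L,R,\delta$ and $\varepsilon$; the last assumption is removed in Remark 2. We write $\mathcal C_{\rm det}$ for the least number of calls with which a deterministic method finds a $\delta$-optimal point for every $f\in\mathcal F_N$ and every black box. For randomized methods with success probability at least $2/3$ we write $\mathcal C_{\rm ran}$.

The letters $C,c$ denote positive absolute constants that may change from line to line. We always assume $n\ge C$ and $\delta\le cLR$. Put $Z=nNLR/\delta$, omitting the factor $N$ if $N=\infty$. The notation $X\approx Y$ means that $X/Y$ and $Y/X$ are at most $C\log^C Z$.

The bounds of this section are classical or close to classical [4, 14, 15].

**Lemma 1.** *For $N>n$ and all $\varepsilon\ge0$ we have $\mathcal C_{\rm det}\ge\mathcal C_{\rm ran}\ge cQ$.*

**Proof:** Let $m\le n$ be the largest integer with $LR/\sqrt m>\delta$. Take
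$$f(x)=L\max\{\sigma_1x_1,\dots,\sigma_mx_m,-R/\sqrt m\}$$
with independent random signs $\sigma_i$. The black box inspects the first $m$ coordinates in order of decreasing $|x_i|$ until it finds $\sigma_ix_i\ge0$. The inspected signs determine $f(x)$ and an exact subgradient. In expectation each call inspects at most two new signs. A $\delta$-optimal point has $f(x)<0$, so a call there inspects all $m$ signs. Hence $T$ calls and an output succeed with probability at most $2(T+1)/m$. □

**Lemma 2.** *(a) If $\gamma=\delta-\varepsilon>0$, then $\mathcal C_{\rm det}\le C\min\{(LR/\gamma)^2,\ n\log(LR/\gamma)\}$.*

*(b) A deterministic method using only values needs at most $CnQ\log^2(nLR/\delta)$ calls.*

**Proof:** (a) We use only that at each $x$ with $\|x\|\le2R$ we obtain a vector $g$ with $\|g\|\le2L$ and
$$f(z)\ge f(x)+g^T(z-x)-(\delta-\gamma)\quad\text{for }\|z\|\le2R. \tag{3}$$
If $x$ is not $\delta$-optimal, then $g^T(x-z)>\gamma-L\|z-\bar x\|$. Hence $g^T(x-\bar x)>\gamma$, and the cut through $x$ retains the ball of radius $\gamma/L$ about $\bar x$. The projected subgradient method and the center of gravity method [14] give the two bounds.

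(b) It suffices to obtain (3) with $\gamma=\delta/2$ from $O(n\log(nLR/\delta))$ values. Put $\nu=\delta/(48R\sqrt n)$. We construct nested balls, starting with center $x$ and radius $\delta/(8L)$.

Let the current ball have center $y$ and radius $\rho$, let $i$ be the next coordinate, and put $\psi(t)=f(y+te_i)$. The *defect* of an interval is the mean slope of $\psi$ on its right half minus that on its left half. It lies in $[0,2L]$. If $D_1,D_2,D_3$ are the defects of the left, central and right subintervals of half the length, then the defect of the whole interval is $(D_1+2D_2+D_3)/2$. Thus two new values locate a subinterval with at most half the defect.

Starting from $[-\rho/2,\rho/2]$, we find with $O(\log(L/\nu))$ values an interval $[t-r,t+r]$ of defect at most $\nu$. Let $g_i$ be the mean slope on its right half. The next ball has center $y+te_i$ and radius $\nu r/L$. Difference quotients with step $\pm r$ show that every subgradient at a point of this ball has $i$th coordinate within $3\nu$ of $g_i$.

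After $n$ steps, $g$ is within $3\nu\sqrt n=\delta/(16R)$ of a subgradient at a point within $\delta/(8L)$ of $x$. This gives (3). □

## 3. Deterministic methods

Call a random vector *restricted Gaussian* if its density on some affine subspace is proportional to $e^{-\|x\|^2/2}$ on a convex set and vanishes elsewhere.

**Lemma 3.** *Let $X$ be restricted Gaussian.*

*(a) For all $u$ we have $\mathbb E\exp(u^T(X-\mathbb EX))\le e^{\|u\|^2/2}$. For every event $E$ of positive probability, $\|\mathbb E[X\mid E]-\mathbb EX\|^2\le2\log(1/\mathbb P(E))$.*

*(b) For every linear functional $\zeta$ of $X$ we have $\mathbb E\|\mathbb E[X\mid\zeta]-\mathbb EX\|^2\le4$.*

**Proof:** (a) By the Brascamp–Lieb inequality [3], every exponential tilt of the law of $X$ has covariance at most the identity. This gives the first assertion. Jensen's inequality then yields
$$u^T(\mathbb E[X\mid E]-\mathbb EX)\le\|u\|^2/2+\log(1/\mathbb P(E)),$$
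and we optimize over $u$.

(b) We may assume that $\zeta$ is not constant. Let $\pi$ be its density, which is log-concave, and put $\bar X(z)=\mathbb E[X\mid\zeta=z]$. The density $F$ of $X$ satisfies, for all $u$,
$$F\Big(\frac{x+x'}2\Big)\ge\sqrt{F(x)F(x')}\,e^{\|x-x'\|^2/8}\ge\sqrt{F(x)F(x')}\,e^{u^T(x-x')/4-\|u\|^2/8}.$$
Apply the Prékopa–Leindler inequality [3] to the slices $\zeta=z$ and $\zeta=z'$, and then Jensen's inequality on each slice. With $u=\bar X(z)-\bar X(z')$ this gives
$$\sup\pi\ge\sqrt{\pi(z)\pi(z')}\;e^{\|\bar X(z)-\bar X(z')\|^2/8}.$$
A log-concave density on the line satisfies $\mathbb E\log(\sup\pi/\pi(\zeta))\le1$; see [2]. For an independent copy $\zeta'$ we obtain $\mathbb E\|\bar X(\zeta)-\bar X(\zeta')\|^2\le8$, which is the assertion. □

Let $1\le m\le n$, and let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $\mathbb R^n$. Put
$$h(x)=\max_i a_i^Tx,\qquad s=\sum_i a_i,\qquad x^*=-\frac{s}{\sqrt{mn}},\qquad\Delta=\sqrt{n/m}.$$
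An *experiment* chooses $y_1,\dots,y_T$ adaptively. At step $t$ it observes $h(y_t)$ and the smallest maximizing index $I_t$. Let $\mathbb E_t$ be the conditional expectation after $t$ observations.

An observation $(h(y_t),I_t)=(z,i)$ imposes one linear equation on $a_i$ and one linear inequality on each other $a_j$. By induction, the $a_j$ remain conditionally independent and restricted Gaussian. Define
$$b_t=\mathbb E_t a_i\quad\text{evaluated at } i=I_t.$$
Since $y_r$ and $h(y_r)$ are known at time $t\ge r$,
$$b_t^Ty_r\le h(y_r)\quad(r\le t),\qquad b_t^Ty_t=h(y_t). \tag{4}$$

**Lemma 4.** *For every experiment with $T\le n^2$, the following statements hold together with probability at least $0.9$, for all $i\le m$ and $t\le T$.*

*(a) $n/2\le\|a_i\|^2\le2n$, $\|x^*\|\le2$, $\|x^*\|_\infty\le C\sqrt{(\log n)/n}$ and $h(x^*)\le-\Delta/2+C\sqrt{\log n}$.*

*(b) $h(y_t)\ge-C\|y_t\|\sqrt{T\log(2m)}/m$.*

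*(c) $\|b_t\|\le C\sqrt n$ and $b_t^Tx^*\le C\sqrt{\log n}$.*

**Proof:** Each use of a tail bound or of Markov's or Doob's inequality below is made with failure probability at most $0.01$.

(a) The first three estimates are standard Gaussian bounds. Put $q_i=a_i^T(s-a_i)$ and $q=\max_i|q_i|$. Given $a_i$, the variable $q_i$ is centered normal with variance $(m-1)\|a_i\|^2$. Hence $\mathbb Eq\le C\sqrt{mn\log n}$. The last estimate follows from $a_i^Tx^*=-(\|a_i\|^2+q_i)/\sqrt{mn}$.

(b) Regard $(a_1,\dots,a_m)$ as one restricted Gaussian vector, and reveal $I_t$ before $h(y_t)$. By Lemma 3(a), revealing $I_t$ moves the conditional mean by at most $2\log m$ in mean square. The event $I_t=i$ is convex, so by Lemma 3(b) the value adds at most $4$. Martingale increments are orthogonal, and therefore
$$\sum_i\mathbb E\|\mathbb E_Ta_i\|^2\le T(2\log m+4).$$
For $i\ne j$, conditional independence gives $\mathbb E[(\mathbb E_Ta_i)^T\mathbb E_Ta_j]=\mathbb E\,a_i^Ta_j=0$. So the same bound holds for $\mathbb E\|\mathbb E_Ts\|^2$. Applying $\mathbb E_T$ to $h(y_t)\ge s^Ty_t/m$ gives $h(y_t)\ge-\|\mathbb E_Ts\|\,\|y_t\|/m$, and (b) follows.

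(c) We have $\|b_t\|\le\mathbb E_t\max_i\|a_i\|$. By conditional independence,
$$b_t^T\mathbb E_ts=\|b_t\|^2+(\mathbb E_tq_i)\big|_{i=I_t}\ge-\mathbb E_tq.$$
Doob's inequality shows that $\|b_t\|\le C\sqrt n$ and $\mathbb E_tq\le C\sqrt{mn\log n}$ for all $t$ simultaneously.

By Lemma 3(a), the variable $b_t^T(s-\mathbb E_ts)$ is conditionally subgaussian with variance parameter $m\|b_t\|^2$. It is thus at least $-\|b_t\|\sqrt{6m\log n}$, except with probability $n^{-3}$. A union bound over $t$ yields $b_t^Ts\ge-C\sqrt{mn\log n}$. □

We can now prove the first main result.

**Theorem 1.** *Let $\eta\in(0,1/2]$, let $n$ be sufficiently large in terms of $\eta$, and let $n^2\le N\le\infty$. If $\delta\le(1-\eta)\varepsilon$, then*
$$\mathcal C_{\rm det}\ge\frac{c\,\eta^2\,nm}{\log(2m)},\qquad m=\Big\lfloor c\min\Big\{\Big(\frac{LR}\delta\Big)^2,\ \frac{\eta^2n}{\log n}\Big\}\Big\rfloor. \tag{5}$$
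*Consequently, with constants depending on $\eta$,*
$$\mathcal C_{\rm det}\approx Q\ \text{ if }\delta\ge(1+\eta)\varepsilon,\qquad\mathcal C_{\rm det}\approx nQ\ \text{ if }\delta\le(1-\eta)\varepsilon.$$

**Proof:** In view of Lemmas 1 and 2, only (5) has to be shown. We rescale at the end. Fix a deterministic method and count its output as a last call. Suppose that it then makes $T\le c\eta^2nm/\log(2m)$ calls $y_1,\dots,y_T$. Put $\varepsilon_0=\Delta/4$ and
$$f_0(x)=\max\{h(x),\ \sqrt n(\|x\|-3),\ -(1-\eta/2)\varepsilon_0\},\qquad f_t(x)=\max\{f_{t-1}(x),\ b_t^Tx-\varepsilon_0\}.$$

At the $t$th call we return the value $f_{t-1}(y_t)$. If it equals $h(y_t)$, we return the vector $b_t$. Otherwise we return the gradient of the first active term of $f_{t-1}$. A repeated call receives its earlier answer. These answers are functions of the observations $(h(y_r),I_r)$, $r\le t$. The method therefore performs an experiment, and we fix an outcome for which Lemma 4 holds.

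*The answers are valid for $f=f_T$.* By (4), pieces added at time $t$ or later do not change the value at $y_t$. Gradients of active terms are exact subgradients. If $b_t$ is returned, then by (4)
$$f(z)\ge b_t^Tz-\varepsilon_0=f(y_t)+b_t^T(z-y_t)-\varepsilon_0,$$
so $b_t$ is an $\varepsilon_0$-subgradient.

*The added pieces do not raise the minimum.* By the choice of $m$, the terms $C\sqrt{\log n}$ in Lemma 4 are at most $\eta\varepsilon_0/2$. By parts (a) and (c) of that lemma, every term of $f$ is at most $-(1-\eta/2)\varepsilon_0$ at $x^*$. Hence $x^*$ is a minimizer and $\bar f=-(1-\eta/2)\varepsilon_0$.

*The method fails.* If $\|y_T\|\ge3$, then $f(y_T)\ge0$. Otherwise Lemma 4(b) and the bound on $T$ give $f(y_T)>-\eta\varepsilon_0/2$. In both cases $f(y_T)-\bar f>(1-\eta)\varepsilon_0$.

Now replace the term $\sqrt n(\|x\|-3)$ by its tangent planes at the nonzero $y_t$. All three conclusions persist. The function now has at most $m+2T+1\le n^2$ pieces, with slopes of norm at most $C\sqrt n$. At points that were not called, let the black box return exact subgradients.

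Finally pass to $\beta f(2x/R)$ with $\beta=\delta/((1-\eta)\varepsilon_0)$. The error of the black box becomes $\delta/(1-\eta)\le\varepsilon$, and the output is not $\delta$-optimal. The slopes have norm at most $C\delta\sqrt m/R\le L$. □

**Remark 1.** The pieces $b_t^Tx-\varepsilon_0$ depend on the points called. Against a randomized method, the objective must be fixed before these points are drawn. The next two sections show that this difference is essential.

## 4. Inner iteration

From now on $N$ is finite. Given a center $x$, we draw $x'$ uniformly from the ball of radius $\sigma=\delta/(100L)$ about $x$. The pieces of $f$ tie on fewer than $N^2$ hyperplanes, and $x'$ lies within distance $r$ of a given hyperplane with probability at most $nr/\sigma$. Thus, with any prescribed probability less than one, $f$ is affine on a ball of known radius about $x'$. One further call then gives any directional derivative at $x'$ exactly.

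We choose this radius so small that no failure occurs in the whole run with probability $0.99$. This does not affect the number of calls, and we analyze the methods as if the derivatives were always exact.

Fix $x'$ and a level $\lambda>0$ with $\lambda\ge\varepsilon$. As in [9], we use the linearization error
$$\alpha(y)=f(x')-f(y)-g_\varepsilon(y)^T(x'-y)\ge-\varepsilon.$$

**Lemma 5.** *Suppose $f(y)\ge f(x')+\lambda+\varepsilon$. Then $\tilde v(y)=g_\varepsilon(y)/(\alpha(y)+\varepsilon+\lambda)$ satisfies $\|\tilde v(y)\|\le L/\lambda$ and $\tilde v(y)^T(y-x')\ge1$. Moreover, $\tilde v(y)^T(z-x')\le1$ whenever $f(z)\le f(x')+\lambda$.*

**Proof:** The denominator is at least $\lambda$. We have $g_\varepsilon(y)^T(y-x')=\alpha(y)+f(y)-f(x')$. By (2), $g_\varepsilon(y)^T(z-x')\le f(z)-f(x')+\alpha(y)+\varepsilon$. □

Let $M$ be a given $n\times d$ matrix, and put
$$\varphi(u)=f(x'+Mu)-f(x'),\qquad g=\nabla\varphi(0),\qquad S=\{v\in\mathbb R^d\mid v^Tu\le1\text{ whenever }\varphi(u)\le\lambda\}.$$
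Write $\varphi(u)=\max_i(c_i^Tu-o_i)$, where $o_i\ge0$. Then $S$ is the convex hull of $0$ and the vectors $v_i=c_i/(\lambda+o_i)$, and $g\in\lambda S$. The set $S$ is unknown to the method. However, if $\varphi(u)\ge\lambda+\varepsilon$, one call gives the vector $v(u)=M^T\tilde v(x'+Mu)$, and by Lemma 5
$$v(u)\in S,\qquad v(u)^Tu\ge1. \tag{6}$$

Let $p(u)=\max_{v\in S}v^Tu$. The *Gaussian width* of $S$ is $w=\mathbb Ep(\xi)$, where $\xi$ is standard Gaussian. With $\rho=\max_i\|v_i\|$ and $\ell=\sqrt{2\log(100N)}$, the usual bounds for Gaussian maxima give
$$\rho/\sqrt{2\pi}\le w\le\rho\ell. \tag{7}$$

We first treat the case of small width. Let $W>0$, let $\Lambda$ be a positive integer, and put $U=C_0\Lambda^2\lambda W$ with a sufficiently large absolute constant $C_0$.

**Lemma 6.** *For every $k\ge1$ there is a procedure with at most $3k$ calls which returns a vector $\hat g$. If $w\le W$, then $\|g\|\le U$, and with probability at least $1-3de^{-\Lambda}$*
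$$\|\hat g-g\|\le U/\sqrt k,\qquad\|\hat g-g\|_\infty\le U/k.$$

**Proof:** The bound on $\|g\|$ follows from (7). Draw a standard Gaussian $k\times d$ matrix $G$ and measure $Gg$ with $k$ calls. Put $e_0=0$. For $l=1,\dots,k$ let $u=G^Te_{l-1}$; the number $g^Tu=(Gg)^Te_{l-1}$ is known. Define
$$b_l=\begin{cases}0,&g^Tu\le0,\\ 2\lambda\,v(2\lambda u/g^Tu),&g^Tu>0,\end{cases}\qquad e_l=e_{l-1}+Gg-Gb_l.$$
The second case is well defined, since $\varphi(2\lambda u/g^Tu)\ge2\lambda\ge\lambda+\varepsilon$ by convexity. By (6), $b_l\in2\lambda S$ and $b_l^Tu\ge g^Tu$. Hence
$$\|e_l\|^2\le\|e_{l-1}\|^2+\|G(g-b_l)\|^2.$$
Let $b$ be the mean of the $b_l$ and put $r=g-b$. Then
$$\|Gr\|=\|e_k\|/k\le\max_l\|G(g-b_l)\|/\sqrt k. \tag{8}$$

The vectors $r$ and $g-b_l$ lie in $\mathcal T=2\lambda(S-S)$. This set has Gaussian width $4\lambda w$ and radius $\rho'\le4\lambda\rho$. The deviation inequality [13, Theorem 1.4] states that, with probability at least $1-e^{-\Lambda}$,
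$$X:=\sup_{t\in\mathcal T}\big|\,\|Gt\|-\sqrt k\,\|t\|\,\big|\le C(4\lambda w+\sqrt\Lambda\,\rho').$$
Together with (7) and (8), this gives $\sqrt k\,\|r\|\le\rho'+2X\le C\sqrt\Lambda\,\lambda W$.

Next draw fresh standard Gaussian vectors $\xi_1,\dots,\xi_k$, and use $k$ calls to form $z=k^{-1}\sum_l(r^T\xi_l)\xi_l$. By Bernstein's inequality, with probability at least $1-2de^{-\Lambda}$,
$$\|z-r\|_\infty\le C\Lambda\|r\|/\sqrt k\le U/(2k).$$
Put $z_i'=\operatorname{sign}(z_i)\max\{|z_i|-U/(2k),0\}$. Then $z_i'$ lies between $0$ and $r_i$, and $|z_i'-r_i|\le U/k$. Return $\hat g=b+z'$. □

**Lemma 7.** *There is a procedure with at most $6\Lambda$ calls in expectation whose output $\hat g$ satisfies*
$$\|\hat g\|_\infty\le3U,\qquad\mathbb E\|\hat g\|^2\le9\Lambda U^2.$$
*If $w\le W$, then also $\|\mathbb E\hat g-g\|\le\beta:=28\,d\Lambda Ue^{-\Lambda/3}$.*

**Proof:** Let $\hat g_0=0$, and let $\hat g_j$ be given by Lemma 6 with $k=2^j$. Put $D_j=\hat g_j-\hat g_{j-1}$, but reset $D_j$ to zero if $\|D_j\|>3U2^{-j/2}$ or $\|D_j\|_\infty>3U2^{-j}$. Compute these vectors for $j=1,\dots,\Lambda$ in turn, and toss a fair coin after each. At the first head, stop and return $2^jD_j$. If there is no head, return $0$.

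The bounds on the cost, on $\|\hat g\|_\infty$ and on $\mathbb E\|\hat g\|^2$ follow directly. Moreover, $\mathbb E\hat g=\mathbb E\sum_jD_j$, and this sum always has norm at most $8U$. Let $w\le W$. Except with probability $3d\Lambda e^{-\Lambda}$, all estimates of Lemma 6 hold. Then no reset occurs and the sum equals $\hat g_\Lambda$. So the bias is at most $U2^{-\Lambda/2}+27d\Lambda Ue^{-\Lambda}\le\beta$. □

It remains to treat large width. Put $\kappa=10^{-6}\ell^{-4}$. A *trial* draws a standard Gaussian $\xi\in\mathbb R^d$ and evaluates $\varphi(t\xi)$ for $t=1,(1+\kappa)^{-1},(1+\kappa)^{-2},\dots$, up to the first $t$ with $t\|\xi\|\le1/200$. It forms $v(t\xi)$ whenever $\varphi(t\xi)\ge\lambda+\varepsilon$. The trial *succeeds* if one of these vectors has norm at least $200$. Its expected cost is $O(\kappa^{-1}\log(2d))$.

**Lemma 8.** *If $\lambda\ge\varepsilon/\kappa$ and $w>1/\kappa$, then a trial succeeds with probability at least $1/10$.*

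**Proof:** We first show that a failed trial yields some $v\in S$ with
$$\|v\|\le200,\qquad v^T\xi\ge(1-2\kappa)p(\xi)-2. \tag{9}$$
If $p(\xi)\le2$, take $v=0$. Otherwise put $t_*=(1+\kappa)/p(\xi)<1$. Since $\varphi(\xi/p(\xi))=\lambda$, convexity gives $\varphi(t\xi)\ge(1+\kappa)\lambda\ge\lambda+\varepsilon$ for all $t\ge t_*$. The last grid point is smaller than $t_*$, because otherwise (6) would make the trial succeed. So some grid point $t$ lies in $[t_*,(1+\kappa)t_*)$. By (6), the vector $v=v(t\xi)$ satisfies $v^T\xi\ge p(\xi)/(1+\kappa)^2$, which gives (9).

Let $v^*\in\{0,v_1,\dots,v_N\}$ attain $p(\xi)$. Let $v$ be as in (9) if the trial fails, and put $v=v^*$ otherwise. For an independent standard Gaussian $\xi'$ and $s>0$,
$$p(\xi+s\xi')\ge(1-2\kappa)p(\xi)-2+s\max\{v^T\xi',\,v^{*T}\xi'\}.$$
Taking expectations and using $2\le2\kappa w$, we obtain
$$\sqrt{1+s^2}\;w\ge(1-4\kappa)w+s\,\mathbb E\|v-v^*\|/\sqrt{2\pi}.$$
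The choice $s^2=8\kappa$ yields
$$\mathbb E\|v-v^*\|\le4\sqrt{\pi\kappa}\;w\le0.008\,w/\ell^2. \tag{10}$$

On the other hand, $p(\xi)\ge\rho$ with probability at least $0.15$. With probability at least $0.99$, we have $v_i^T\xi\le\ell\|v_i\|$ for all $i$. Thus $\|v^*\|\ge\rho/\ell\ge w/\ell^2$ with probability at least $0.14$. If the trial failed with probability greater than $0.9$, we would get
$$\mathbb E\|v-v^*\|\ge0.04\,(w/\ell^2-200)>0.03\,w/\ell^2,$$
which contradicts (10). □

## 5. Algorithm and complexity analysis

### 5.1. The algorithm

The method maintains a vector $\theta$ and a bounded polyhedron $P=\{z\mid s_i(z)>0,\ i=1,\dots,d\}$, where the $s_i$ are affine. Let $A(z)$ be the matrix with rows $\nabla s_i^T/s_i(z)$, and put
$$H(z)=A(z)^TA(z),\qquad V(z)=\tfrac12\log\det H(z),\qquad B(z)=-\sum_i\log s_i(z),$$
$$\Psi(z)=V(z)+\tfrac1{10}B(z)+\theta^Tz.$$
By the Cauchy–Binet formula, $\det H$ is a sum of log-convex functions, so $V$ is convex (cf. [18]). Hence $\Psi$ has a unique minimizer in $P$.

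**Algorithm 1.** *Assume $\varepsilon\le n\delta$. With a sufficiently large absolute constant $C_1$, and with $U$ as in Section 4, put*
$$\lambda=\frac{\max\{\varepsilon,\delta\}}\kappa,\quad W=\frac1\kappa,\quad\Lambda=\lceil C_1\log Z\rceil,\quad\tau=\frac{\delta}{300\Lambda U^2},\quad\mu=\frac{\tau\delta}2,\quad T=\Big\lceil\frac{100n\Lambda}\mu\Big\rceil.$$

1. *Initialization.* Let $P$ be given by the $2n$ functions $2R\pm z_j$, and set $\theta=0$.
2. *Center.* Compute $x=\operatorname{argmin}\Psi$ and call $f(x)$. Put $A=A(x)$ and $M=H(x)^{-1}A^T$. Draw $x'$ and call $f(x')$.
3. *Cut step.* Run $\Lambda$ trials. If one succeeds, with vector $v=M^T\tilde v$, add the function $s(z)=1-\tilde v^T(z-x)/(10\|v\|)$ to the description of $P$ and go to step 5.
4. *Linear step.* Compute $\hat g$ by Lemma 7 and replace $\theta$ by $\theta+\tau A^T\hat g$.
5. *Update.* Return to step 2. After $T$ iterations, output the center with the smallest value.

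### 5.2. Complexity analysis

Let $\omega(t)=t-\log(1+t)$. For $z\in P$ put $r=A(z-x)$, so that $s_i(z)=(1+r_i)s_i(x)$. Since $\nabla\Psi(x)=0$ and $V$ is convex,
$$\Psi(z)-\Psi(x)\ge\tfrac1{10}\sum_i\omega(r_i)\ge\tfrac1{10}\,\omega(\|r\|). \tag{11}$$
The last step uses $\omega(t)\ge\omega(|t|)$ and the fact that $\omega(t)/t^2$ decreases for $t>0$. We write $\Psi_+$ for the function $\Psi$ after an iteration.

**Lemma 9.** *(a) After a linear step, $\min\Psi_+\ge\min\Psi+\tau\hat g^TAx-10\tau^2\|\hat g\|^2$.*

*(b) After a cut step, $\min\Psi_+\ge\min\Psi+3\cdot10^{-4}$.*

**Proof:** (a) We have $\|10\tau\hat g\|_\infty\le30\tau U\le1/2$. For $|u|\le1/2$,
$$\min_t\,(\omega(t)+ut)=-\omega(u)\ge-u^2.$$
Apply this to each term in the first inequality of (11).

(b) Write $s(z)=1-a^T(z-x)$. Since $\|v\|^2=\tilde v^TH(x)^{-1}\tilde v$, we have $a^TH(x)^{-1}a=1/100$. With $t=\|r\|$ it follows that $|s(z)-1|\le t/10$. By (11) and $-\log s\ge1-s$,
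$$\Psi_+(z)-\Psi(x)\ge\frac{\omega(t)-t/10}{10}+\frac12\log\Big(1+\frac{a^TH(z)^{-1}a}{s(z)^2}\Big).$$
For $t\ge1/2$ the first term exceeds $0.004$, and the second is nonnegative. For $t\le1/2$ we have $\omega(t)\ge t^2/3$, so the first term is at least $-0.00075$. In this case $H(z)\preceq4H(x)$ and $s(z)\le1.05$, so the second term is at least $0.0011$. □

**Theorem 2.** *Let $f\in\mathcal F_N$ with $N<\infty$, and let $\varepsilon\le n\delta$. With probability at least $0.97$, Algorithm 1 returns a $\delta$-optimal point after*
$$O\big(n(1+\varepsilon/\delta)^2\log^{18}Z\big)$$
*calls.*

**Proof:** Let $\bar d=2n+T$, which bounds $d$. The numbers $\bar d$ and $U/\delta$ are bounded by fixed polynomials in $Z$ and $\Lambda$. A large choice of $C_1$ therefore makes the terms below that are exponentially small in $\Lambda$ negligible.

Every $z$ with $\|z-\bar x\|\le\delta/L$ satisfies $f(z)\le f(x')+\lambda$. For such $z$, Lemma 5 gives $\tilde v^T(z-x)\le1+L\sigma/\lambda\le1.01$. Hence every added function satisfies
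$$s(z)\ge1-1.01/2000\quad\text{for }\|z-\bar x\|\le\delta/L. \tag{12}$$
The ball of radius $\delta/L$ about $\bar x$ thus stays in $P$. Consequently $H(\bar x)\preceq\bar d\,(L/\delta)^2I$. Define
$$Y=\frac n2\log\frac{\bar dL^2}{\delta^2}+\frac{B(\bar x)}{10}+\theta^T\bar x-\min\Psi,\qquad t=\|A(\bar x-x)\|.$$
By (11),
$$Y\ge\Psi(\bar x)-\Psi(x)\ge\omega(t)/10\ge0. \tag{13}$$
Initially $x=0$, $V(0)=-\frac n2\log(2R^2)$ and $B(\bar x)-B(0)\le1$. So initially $Y\le n\Lambda$.

For the analysis, stop the process as soon as the center is $\delta$-optimal or $Y\ge100n\Lambda$. Before this time, (13) gives $t\le Cn\Lambda$. We claim that each such iteration decreases $Y$ by at least $\mu$ in conditional expectation. Note that $\mu\le10^{-4}$.

By Lemma 9(b) and (12), a cut step decreases $Y$ by at least $2\cdot10^{-4}$. By Lemma 9(a), a linear step changes $Y$ by at most
$$\tau\hat g^TA(\bar x-x)+10\tau^2\|\hat g\|^2. \tag{14}$$
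We condition on $x'$, which fixes $w$, and distinguish two cases.

i. $w\le W$. Since $g=AH(x)^{-1}\nabla f(x')$,
$$g^TA(\bar x-x)=\nabla f(x')^T(\bar x-x)\le\bar f-f(x)+2L\sigma\le-0.98\,\delta.$$
The randomness of step 4 is independent of the trials. By Lemma 7, the expectation of (14) is at most $\tau(-0.98\,\delta+\beta t+0.3\,\delta)$. This is at most $-\mu$, because $\beta t\le\delta/10$ for large $C_1$. Both kinds of step therefore achieve the required decrease.

ii. $w>W$. By Lemma 8, a linear step occurs with probability at most $e^{-\Lambda/10}$. By the second moment bound of Lemma 7, the expectation of (14) is then at most $t+1$. The expected change of $Y$ is at most
$$-2\cdot10^{-4}(1-e^{-\Lambda/10})+(t+1)e^{-\Lambda/10}\le-10^{-4}.$$

This proves the claim. So $Y$ plus $\mu$ times the number of completed iterations, stopped as above, is a nonnegative supermartingale with initial value at most $n\Lambda$. With probability at least $0.99$, its value after $T$ iterations is less than $100n\Lambda$. Since $\mu T\ge100n\Lambda$, the process has then stopped at a $\delta$-optimal center.

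An iteration costs $O(\Lambda^2/\kappa)$ calls in expectation, and
$$T=O\big(n(1+\varepsilon/\delta)^2\Lambda^6\kappa^{-4}\big),\qquad\kappa^{-1}=O(\Lambda^2).$$
Markov's inequality for the total cost and the provision at the start of Section 4 each contribute a failure probability of $0.01$. □

### 5.3. The case of large $\varepsilon$

In the fixed Euclidean metric the width is small automatically, and no cuts are needed.

**Lemma 10.** *For $N<\infty$ and all $\varepsilon\ge0$ we have $\mathcal C_{\rm ran}\le C(LR/\delta)^2\log^7Z$.*

**Proof:** Take $M=I$, $\lambda=\max\{\varepsilon,\delta\}$, and $\Lambda$ as in Algorithm 1. Since $\|\lambda v_i\|\le L$, (7) allows $W=L\ell/\lambda$. Thus $U=C_0\Lambda^2L\ell$. Starting at $0$, make $T$ steps $x\mapsto x-\tau\hat g$, with $\hat g$ from Lemma 7, and project each onto the ball of radius $R$. Expanding $\|x-\bar x\|^2$ in the usual way shows that the best center has expected error at most
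$$\frac{R^2}{2\tau T}+\frac92\tau\Lambda U^2+2R\beta+2L\sigma.$$
This is at most $\delta/10$ for $\tau=\delta/(300\Lambda U^2)$ and $T=\lceil C\Lambda U^2R^2/\delta^2\rceil$. Each step costs $O(\Lambda)$ calls in expectation. Markov's inequality for the error and for the cost completes the proof. □

## 6. Optimality of the randomized bounds

We now obtain the second main result.

**Theorem 3.** *For $n^2\le N<\infty$ and every $\varepsilon\ge0$,*
$$\mathcal C_{\rm ran}\approx E:=\min\{(LR/\delta)^2,\ n(1+\varepsilon/\delta)^2,\ n^2\}.$$

**Proof:** The upper bound follows from Lemma 10, Theorem 2 and Lemma 2(b). If $\varepsilon>n\delta$, the middle term is not the smallest, so Theorem 2 is not needed.

For the lower bound put
$$m=\Big\lfloor c\min\Big\{\frac{(LR/\delta)^2}n,\ \frac{(\varepsilon/\delta)^2}{\log n},\ \frac n{\log n}\Big\}\Big\rfloor.$$
If $m=0$, then $E\le CQ\log n$ and Lemma 1 suffices. Let $m\ge1$, so that $nm\ge cE/\log n$. With $h$, $x^*$ and $\Delta$ from Section 3 and the constant $C\ge1$ of Lemma 4, put $\rho=2C\sqrt{(\log n)/n}$ and
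$$f(x)=\max\{h(x),\ 4n(\|x\|_\infty-\rho),\ -\Delta/4\}.$$
The black box returns a subgradient of $4n\|\cdot\|_\infty$ if $\|x\|_\infty\ge2\rho$, and returns $0$ otherwise.

Suppose that Lemma 4(a) holds; this event depends only on the $a_i$. Then $x^*$ minimizes $f$ and $\bar f=-\Delta/4$. There are at most $n^2$ pieces, with slopes of norm at most $4n$, and $h(x)\le2n\|x\|_\infty$. If $\|x\|_\infty\ge2\rho$, the second term of $f$ is active and the answer is exact. Otherwise $f(x)-\bar f\le5n\rho$, so $0$ is a $5n\rho$-subgradient.

The answer at $x$ depends only on $x$ and $h(x)$. For fixed random choices, a method therefore performs an experiment. Count its output $y_T$ as a call, and let $T\le cnm/\log^2n$. If $\|y_T\|_\infty\ge\rho$, then $f(y_T)\ge0$. Otherwise $\|y_T\|\le2C\sqrt{\log n}$, and Lemma 4(b) gives $f(y_T)>-\Delta/8$.

Hence, with probability at least $0.9$, the instance is valid and the error exceeds $\Delta/8$. By averaging, some fixed valid instance defeats the method with probability at least $0.9$.

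Finally pass to $(8\delta/\Delta)f(2x/R)$. The slopes have norm at most $64\delta\sqrt{nm}/R\le L$, and the error of the black box is $80C\delta\sqrt{m\log n}\le\varepsilon$. Therefore $\mathcal C_{\rm ran}\ge cnm/\log^2n\ge cE/\log^3n$. □

Theorems 1 and 3 give Table 1. In particular, for $N=n^2$, $\varepsilon\le LR/\sqrt n$ and $\delta=\varepsilon/2$,
$$\mathcal C_{\rm det}\approx n^2,\qquad\mathcal C_{\rm ran}\approx n.$$

**Remark 2.** As in [9], the value of $\varepsilon$ need not be known. Given $\eta$, the deterministic methods do not use it. The randomized methods need only an upper bound on it, and exact values allow different runs to be compared.

Interleave the method of Lemma 2(b), Algorithm 1 with the $O(\log n)$ guesses $2^j\delta\le n\delta$, and the method of Lemma 10 with the guesses $2^{2^j}\delta$. Give the $j$th run of the last kind a share of calls proportional to $j^{-2}$. Discard any run in which a step is undefined, and keep the best point seen. With probability at least $2/3$, this point is $\delta$-optimal within the bound of Theorem 3 multiplied by $O(\log n+(\log\log(4+\varepsilon/\delta))^2)$.
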